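# On One-Round Discrete Voronoi Games with Random Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a set of $n$ voters drawn independently from a distribution on $\mathbb R^d$. In the one-round discrete Voronoi game, player $\mathcal P$ places $k$ points, player $\mathcal Q$ answers with $\ell$ points, and $\mathcal P$ wins if at most half of the voters are strictly closer to $\mathcal Q$. We ask who wins on such a random electorate, and by how much.

For voters with a positive $C^1$ density on $[0,1]$, and for $k\to\infty$ with $k=o(n)$, we determine the value of the game to second order, for all $\ell\le 2k$. For uniform voters and $\ell\to\infty$, $\ell=o(n)$, it follows that with high probability $\mathcal P$ needs exactly $\lceil(1+o(1))\sqrt{8\ell^3/(\pi n)}\,\rceil$ points more than $\mathcal Q$. Thus one extra point stops being enough at $\ell\sim\frac12(\pi n)^{1/3}$. We also show that when $k=\ell$, he wins on uniform voters with probability $(\Theta(k/n))^{3(k-1)/2}$. Finally, for any fixed density in dimension $d\ge2$, we prove that except with exponentially small probability he wins the game with $k=\ell$ if and only if $k\ge n/2$.

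## 1 Introduction

Voronoi games model two competitors who open facilities for customers that visit the nearest one. Ahn *et al.* [1] and Cheong *et al.* [8] studied them for customers spread evenly over a region. Banik *et al.* [3] replaced the region by a finite set of voters, which may be arbitrary. This paper concerns the situation in between, where the voters are a finite sample from a continuous population.

**Voronoi games with random voters.** The game $\langle V,k,\ell\rangle$ is played on a set $V\subset\mathbb R^d$ of $n$ voters. Player $\mathcal P$ chooses a set $P$ of $k$ points, his *strategy*. Knowing $P$, player $\mathcal Q$ chooses a set $Q$ of $\ell$ points. She wins the voters $v$ with $\operatorname{dist}(v,Q)<\operatorname{dist}(v,P)$, in the Euclidean distance, and he keeps the others. Let $\Gamma_{k,\ell}(V)$ be the number of voters he keeps under optimal play. He wins the game if $\Gamma_{k,\ell}(V)\ge n/2$.

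We call the game *fair* if $k=\ell$. The number of extra points that $\mathcal P$ needs is
$$\Delta_\ell(V):=\min\{k:\Gamma_{k,\ell}(V)\ge n/2\}-\ell .$$
We take the voters to be independent and identically distributed, and both players see them before they play. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$.

**Previous work.** De Berg, Kisfaludi-Bak and Mehr [6] compute $\Gamma_{k,\ell}(V)$ in $O(kn^4)$ time on the line, and they prove that the game is $\Sigma_2^P$-hard in the plane. We use their $\alpha$-gains, $\beta$-gains and thresholds. The underlying description of the best reply of $\mathcal Q$ goes back to Spoerhase and Wirth [15] and Banik *et al.* [3].

The number of points that $\mathcal P$ needs has been studied in the worst case; see [4, 7] for the plane. On the line, Maharaj [10] proved that $\Delta_\ell(V)\le\ell-1$, and that $\mathcal P$ wins the fair game on equally spaced voters when $2k$ divides $n$. He conjectured that $\Delta_\ell(V)\le1$ always holds.

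For generic or random voters, the results we know of concern $k=\ell=1$. On the line the median always wins. In higher dimensions a winning point requires a strong symmetry of the voters [13, 16]. This symmetry has probability zero except for an even number of voters in the plane, and in that case Tovey [17] showed that its probability tends rapidly to zero.

**Our results.** In Section 2 the voters have a positive $C^1$ density $f$ on $[0,1]$. Let $\mathbf Z$ be a standard Gaussian vector in $\mathbb R^3$, let $\mathbf e$ be a unit vector, and define
$$\Lambda(n,k):=\int_0^1\mathbb E\,\Big|\sqrt{nk}\,f(x)\,\mathbf Z+\frac{n}{4k}\,\frac{f'(x)}{f(x)}\,\mathbf e\Big|\,dx. \tag{1}$$
We prove that if $k\to\infty$ and $k=o(n)$, then whp, for all $1\le\ell\le2k$, player $\mathcal Q$ wins
$$\frac{\ell}{2k}(n-k)+(1+o(1))\,\frac{\min(\ell,2k-\ell)}{2k}\,\Lambda(n,k)$$
voters (Theorem 8). This determines $\Delta_\ell(V)$ asymptotically (Corollary 9).

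For uniform voters in this range, she wins about $n/2+\sqrt{2nk/\pi}$ voters in the fair game, and $\Delta_\ell(V)=\lceil(1+o(1))\sqrt{8\ell^3/(\pi n)}\,\rceil$. The inequality conjectured by Maharaj therefore has a sharp threshold at $\ell\sim\frac12(\pi n)^{1/3}$: it holds whp below the threshold and fails whp above it.

The three-dimensional Gaussian enters through the $2M-X$ theorem of Pitman [12] and Rogers and Pitman [14], which describes a single fixed interval. The main work is to handle the fact that $\mathcal P$ chooses his intervals after seeing the voters.

In Section 3 we bound the probability that $\mathcal P$ wins the fair game on the line, for all $1\le k\le n$. It is $(\Theta(k/n))^{3(k-1)/2}$ for uniform voters, and at most $(O(k/n))^{(k-1)/2}$ for every distribution without atoms (Theorem 11).

In Section 4 we turn to $d\ge2$. If $k\ge n/2$, then $\mathcal P$ wins by occupying half of the voters. We show that for every fixed density, with probability $1-e^{-\Omega(n)}$, he loses the fair game for all smaller $k$ at once (Theorem 15). This extends the instability results above from one point to any number of points. The corresponding statement on the line is false.

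## 2 The value of the game for $d=1$

### 2.1 Notation and basic properties

For a bounded open interval $I$, let $N(I)$ be the number of voters in $I$. The *$\alpha$-gain* $\alpha(I)$ is the largest number of these voters that lie in an open interval of half the length of $I$. The *$\beta$-gain* is $\beta(I):=N(I)-\alpha(I)$. We call $D(I):=\alpha(I)-\beta(I)\ge0$ the *imbalance* of $I$. The $\alpha$-gain cannot decrease when $I$ is enlarged or voters are added.

Consider a strategy $P=\{p_1<\dots<p_k\}$. For $1\le i<k$, let $a_i$ and $b_i$ be the $\alpha$-gain and the $\beta$-gain of $(p_i,p_{i+1})$. Let $a_0\ge b_0$ be the numbers of voters in the two unbounded intervals. These $2k$ numbers are the *gains* of $P$. Write $m_i:=a_i+b_i$, $D_i:=a_i-b_i$ and $s:=|P\cap V|$, so that $\sum_i m_i=n-s$.

**Observation 1** ([3, 6, 15]). *For $0\le\ell\le2k$, the largest number $G_\ell(P)$ of voters that $\mathcal Q$ can win against $P$ with $\ell$ points is the sum of the $\ell$ largest gains of $P$.*

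We measure how unequal the gains are by
$$\operatorname{cost}(P):=\min_{\tau\in\mathbb R}\sum_{i=0}^{k-1}\big(|a_i-\tau|+|b_i-\tau|\big)=\min_{\tau\in\mathbb R}\sum_{i=0}^{k-1}\max\big(D_i,\,|m_i-2\tau|\big). \tag{2}$$
Let $\bar\ell:=\min(\ell,2k-\ell)$.

**Lemma 2.** *The strategy $P$ wins the fair game if and only if $\operatorname{cost}(P)\le s$. Moreover, for $0\le\ell\le2k$,*
$$G_\ell(P)\ge\frac{\ell}{2k}(n-k)+\frac{\bar\ell}{2k}\operatorname{cost}(P).$$

*Proof.* The minimum in (2) is attained at a median of the gains, which is a $k$-threshold in the terminology of [6]. It equals the sum of the $k$ largest gains minus the sum of the others. Hence $2G_k(P)=n-s+\operatorname{cost}(P)$, which gives the first statement.

The function $\ell\mapsto G_\ell(P)-\ell(n-s)/(2k)$ is concave, vanishes at $0$ and $2k$, and equals $\operatorname{cost}(P)/2$ at $k$. Since $s\le k$, the second statement follows. ∎

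**Positions and scales.** In the rest of Section 2 we fix a positive $C^1$ density $f$ on $[0,1]$, and we assume $k\to\infty$ and $m:=n/k\to\infty$. Implied constants may depend on $f$. We write $o_p(x)$ for a random quantity whose ratio to $x$ tends to zero in probability.

Extend $f$ to a positive $C^1$ function on $[0,\infty)$ that is eventually constant, and constant everywhere if $f\equiv1$. Besides $V$, we will use a Poisson process $\Pi$ with intensity $nf$ on $[0,\infty)$ as a set of voters.

The *position* of a point $x\ge0$ is $k\int_0^xf$. Thus the voters of $V$ have uniform positions in $[0,k]$, with $m$ voters per unit on average. We write $N(u,v)$, $\alpha(u,v)$, $\beta(u,v)$ and $D(u,v)$ for the interval whose endpoints have positions $u$ and $v$. Positions only serve as names: the game still uses the original distances.

If $x$ has position $z$, define
$$\delta(z):=\frac{n f'(x)}{4k^2f(x)^2},\qquad \rho(z):=\mathbb E\,|\sqrt m\,\mathbf Z+\delta(z)\mathbf e|,\qquad\text{and let}\quad \sigma:=\sqrt m+\sup_z|\delta(z)| .$$
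Then $\Lambda:=\Lambda(n,k)=\int_0^k\rho(z)\,dz$. Since $\max(\sqrt m,|\delta(z)|)\le\rho(z)\le2\sigma$ and $f$ is fixed, we have
$$\Lambda=\Theta(k\sigma),\qquad \sigma\to\infty,\qquad\sigma=o(m).$$
By the uniform continuity of $f'/f^2$,
$$|\rho(z)-\rho(z')|=o(\sigma)\quad\text{whenever }|z-z'|=o(k). \tag{3}$$

### 2.2 The imbalance of a short interval

For a continuous function $w$, a real number $\nu$, and $u<v$ with $h:=v-u$, define
$$\Phi(w,\nu;u,v):=\max_{0\le\theta\le1}\Big[2w\big(u+\tfrac{(1+\theta)h}2\big)-2w\big(u+\tfrac{\theta h}2\big)-w(v)+w(u)+\nu h^2(2\theta-1)\Big].$$
We need the following theorem of Rogers and Pitman [14]. If $X$ is a Brownian motion with drift $\nu$ started at $0$, then $2\max_{[0,1]}X-X(1)$ is distributed as $|\mathbf Z+\nu\mathbf e|$.

**Observation 3.** *If $w$ is a standard Brownian motion and $c\ge0$, then $\Phi(cw,\nu;u,u+1)$ is distributed as $|c\mathbf Z+\nu\mathbf e|$.*

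Indeed, $W(\theta):=w(u+\frac{1+\theta}2)-w(u+\frac12)-w(u+\frac\theta2)+w(u)$ is a standard Brownian motion on $[0,1]$. The expression being maximized is $2X(\theta)-X(1)$ for $X(\theta):=cW(\theta)+\nu\theta$.

**Lemma 4.** *Fix $L>0$. Let the voters be $\Pi$ and $z\ge0$, or let them be $V$ and $0\le z\le k-L$. The voters can be coupled with a standard Brownian motion $w$ such that, simultaneously for all $0\le u<v\le L$,*
$$N(z+u,z+v)=m(v-u)+\sqrt m\,\big(w(v)-w(u)\big)+o_p(\sqrt m), \tag{4}$$
$$D(z+u,z+v)=\Phi\big(\sqrt m\,w,\delta(z);u,v\big)+o_p(\sigma). \tag{5}$$
*For $\Pi$, the supremum $Y$ of $|N(z+u,z+v)-m(v-u)|+D(z+u,z+v)$ over these $u,v$ satisfies $\mathbb EY^2=O(\sigma^2)$. All estimates are uniform in $z$.*

*Proof.* For $\Pi$, equation (4) is Donsker's theorem for a Poisson process of rate $m$. The distributions $\mathrm{Bin}(n,L/k)$ and $\mathrm{Poisson}(mL)$ have total variation distance at most $L/k$ [5]. So $V$ and $\Pi$ can be coupled to agree whp on the positions $[z,z+L]$, and (4) holds for $V$ too.

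Let $I=(x,x+\lambda)$ be the interval with positions $z+u$ and $z+v$, and put $h:=v-u$. Let $I_\theta:=(x+\theta\lambda/2,\;x+(1+\theta)\lambda/2)$. Then
$$D(I)=\max_{0\le\theta\le1}\big(2N(I_\theta)-N(I)\big).$$
Let $f_0$ and $f_0'$ be the values of $f$ and $f'$ at position $z$. On $I$ we have $f=f_0+o(1)$ and $f'=f_0'+o(1)$, so $\lambda=(1+o(1))h/(kf_0)$. The center of $I_\theta$ is shifted by $(2\theta-1)\lambda/4$ from the center of $I$. Hence the expectation of $2N(I_\theta)-N(I)$ is
$$n\Big(2\int_{I_\theta}f-\int_If\Big)=n\lambda^2\Big(\frac{(2\theta-1)f_0'}4+o(1)\Big)=\delta(z)h^2(2\theta-1)+o(\sigma).$$
In the last step we used that the error vanishes if $f$ is constant, and that $n/k^2=O(\sigma)$ otherwise.

The endpoints of $I_\theta$ have positions $z+u+\theta h/2+o(1)$ and $z+u+(1+\theta)h/2+o(1)$. We estimate the deviations of $N(I_\theta)$ and $N(I)$ from their expectations by (4). Since $w$ is uniformly continuous on $[0,L]$, this gives (5).

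The same computation bounds $Y$ by $O(\sigma)$ plus a constant times the largest absolute value of the centered Poisson process on $[z,z+L]$. Doob's inequality gives $\mathbb EY^2=O(\sigma^2)$. ∎

### 2.3 A lower bound for player $\mathcal Q$

Player $\mathcal P$ would like to select intervals of unusually small imbalance. However, by (2) he must also keep the numbers $m_i$ nearly equal. Along a run of consecutive intervals he can then choose little more than a common offset, and this is too little freedom to help him.

**Lemma 5.** *On the voter set $V$ we have $\min_P\operatorname{cost}(P)\ge(1-o_p(1))\Lambda$.*

*Proof.* Fix $\varepsilon\in(0,1)$. For a standard Brownian motion $w$ and $i\ge0$, consider the random continuous function
$$\xi_i(\varphi,c,\nu):=\Phi(cw,\nu;\varphi+i,\varphi+i+1)\qquad\text{on }[0,3]\times[0,1]\times[-1,1].$$
These functions are identically distributed and have an integrable supremum norm. Those with congruent indices modulo 4 are independent. By the uniform law of large numbers and Observation 3, we can fix an integer $L\ge4$ such that with probability at least $1-\varepsilon$,
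$$\sum_{i=0}^{L-4}\xi_i(\varphi,c,\nu)\ge L\big(\mathbb E|c\mathbf Z+\nu\mathbf e|-\varepsilon\big)\quad\text{for all }(\varphi,c,\nu). \tag{6}$$

Let $\eta:=\sqrt{\sigma/m}$, so that $\eta\to0$ and $\sigma=o(\eta m)$. A *block* is a range of positions $[z,z+L]\subseteq[0,k]$ where $z$ is a multiple of $L$. It is *good* if the following two conditions hold.

1. $|N(z+u,z+v)-m(v-u)|\le\eta m$ for all $0\le u<v\le L$.
2. Every sequence $0\le u_0<\dots<u_{L-3}\le L$ with $|u_{i+1}-u_i-1|\le2\eta$ for all $i$ satisfies $\sum_iD(z+u_i,z+u_{i+1})\ge L(\rho(z)-2\varepsilon\sigma)$.

Condition 1 holds whp by (4). A sequence as in Condition 2 has $u_i=\varphi+i+O(L\eta)$, where $\varphi:=\min(u_0,3)$. By (5), its $i$-th imbalance is $\sigma\,\xi_i(\varphi,\sqrt m/\sigma,\delta(z)/\sigma)+o_p(\sigma)$, uniformly over all such sequences. So by (6), for large $n$ each block is good with probability at least $1-2\varepsilon$. By Markov's inequality, with probability at least $1-2\sqrt\varepsilon$ all but a $\sqrt\varepsilon$-fraction of the blocks are good. Assume that this is the case.

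Let $P$ be a strategy with $\operatorname{cost}(P)\le\Lambda$; for the others there is nothing to prove. Let $\tau$ attain the minimum in (2). Then $\sum_i|m_i-2\tau|\le\Lambda$, hence $|2\tau k-n|\le\Lambda+k$, and so
$$\sum_i|m_i-m|\le2\Lambda+k=O(k\sigma).$$
Call an interval of $P$ *irregular* if it is unbounded or has $|m_i-m|>\eta m$. There are $o(k)$ irregular intervals, and together they contain $o(n)$ voters. A good block contains at least $m$ voters, so an interval with $j$ voters meets at most $2+j/m$ good blocks. Thus only $o(k)$ good blocks meet an irregular interval.

Consider any other good block, and measure lengths in positions. By Condition 1, each interval of $P$ meets the block in a piece of length at most $1+2\eta$, and each interval contained in it has length at least $1-2\eta$. For large $n$ the block therefore contains $L-3$ consecutive intervals of $P$ to which Condition 2 applies.

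By (3), the sum of $L\rho(z)$ over all blocks is $(1+o(1))\Lambda$. We have discarded a $(\sqrt\varepsilon+o(1))$-fraction of the blocks, and $\rho\le2\sigma$. Therefore
$$\operatorname{cost}(P)\ge\sum_iD_i\ge\big(1-O(\sqrt\varepsilon)-o(1)\big)\Lambda,$$
where the implied constant depends only on $f$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

### 2.4 Two greedy strategies for player $\mathcal P$

When $\ell\le k$, player $\mathcal P$ keeps all gains below a threshold $t$ by placing each point as far to the right as he can. This rule is known from [9, 10, 15], and it is closely related to the span function of [6]. When $\ell\ge k$ he does the opposite: he occupies voters, and keeps all gains at least $t$.

We analyze both rules on $\Pi$. For an integer $t\ge1$ and a position $z$, the two step lengths are
$$R^+(z):=\max\{y\le2:\alpha(z,z+y)\le t\},$$
$$R^-(z):=\min\{y>0:\text{ there is a voter at position }z+y\text{ and }\beta(z,z+y)\ge t\}.$$
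The maximum exists because $\alpha(z,z+y)$ is non-decreasing and left-continuous in $y$. From one voter to the next the $\beta$-gain grows by at most one, so $\beta(z,z+R^-(z))=t$. Both $z+R^\pm(z)$ are stopping times when $\Pi$ is revealed from left to right.

**Lemma 6.** *If $t=m/2+O(\sigma)$ then, uniformly in $z$,*
$$\mathbb E\big[(mR^\pm(z)-2t)^2\big]=O(\sigma^2)\qquad\text{and}\qquad\mathbb E\big[mR^\pm(z)\big]=2t\mp\rho(z)+o(\sigma).$$

*Proof.* Put $L:=12\sup f/\inf f$. We first bound the tail of $R^-$. For $y\ge L$, cut the interval with positions $z$ and $z+y$ into six parts of equal Euclidean length. The expected number of voters in each part is at least $2my/L\ge2t$. So with probability $1-6e^{-\Omega(my)}$ each part contains at least $t$ voters.

In that case, consider the interval from position $z$ to a voter in the sixth part. An open interval of half its length cannot meet both the first and the fifth part, so its $\beta$-gain is at least $t$. Hence $\Pr[R^->y]\le6e^{-\Omega(my)}$, and the event $R^->L$ contributes $o(1)$ to both expectations.

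Let $R$ be either step length, and suppose $R\le L$. We have $2\alpha=N+D$ and $2\beta=N-D$. So for $y\le L$, both $2\alpha(z,z+y)$ and $2\beta(z,z+y)$ are within $Y$ of $my$, with $Y$ as in Lemma 4. This implies $|mR-2t|\le Y$. For $R^-$ this is immediate. For $R^+$ we get $mR-Y\le2t$ from $y=R$. We get $mR+Y\ge2t$ by letting $y$ decrease to $R$ if $R<2$, and from $t\le m$ if $R=2$. This proves the first estimate. In particular, $R\to1$ in probability.

By Lemma 4, the quantities $2\alpha(z,z+y)$ and $2\beta(z,z+y)$ equal
$$my+\sqrt m\,w(y)\pm\Phi(\sqrt m\,w,\delta(z);0,y)+o_p(\sigma),$$
with the upper and the lower sign, respectively, simultaneously for all $y\le L$. The main term is continuous in $y$, and whp $R<2$. So at $y=R^\pm$ the main term equals $2t+o_p(\sigma)$. Since $R^\pm\to1$, we obtain
$$mR^\pm-2t=-\sqrt m\,w(1)\mp\Phi(\sqrt m\,w,\delta(z);0,1)+o_p(\sigma).$$
The error term has second moment $O(\sigma^2)$, because all other terms do. Its expectation is therefore $o(\sigma)$, and Observation 3 finishes the proof. ∎

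**Lemma 7.** *Fix $\varepsilon>0$. On the voter set $\Pi\cap[0,1]$, whp there are*

1. *a strategy of $k$ points whose gains are all at most $(n+(1+\varepsilon)\Lambda)/(2k)$, and*
2. *a strategy of $k$ voters whose gains are all at least $(n-(1+\varepsilon)\Lambda)/(2k)$.*

*Proof.* Let $t$ be the stated bound, rounded down in the first case and up in the second. Let $\gamma:=\min(k,m)^{1/4}/\sqrt m$. Then $\gamma\to0$, $\sqrt m=o(\gamma m)$ and $\gamma m=o(\Lambda)$.

In the first case, start at position $u_1:=\frac12-\gamma$ and set $u_{i+1}:=u_i+R^+(u_i)$. In the second case, let $u_1$ be the position of the first voter after $\frac12+\gamma$ and set $u_{i+1}:=u_i+R^-(u_i)$. The strategy consists of the points with positions $u_1,\dots,u_k$.

By the strong Markov property, Lemma 6 applies to each step conditionally on the past. Hence $\mathbb E\sum_i|u_{i+1}-u_i-1|=O(k\sigma/m)=o(k)$, so $\max_i|u_i-i|=o_p(k)$. By (3) this gives $\sum_{i<k}\rho(u_i)=\Lambda+o_p(\Lambda)$.

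The deviations of the numbers $m(u_{i+1}-u_i)$ from their conditional expectations are martingale differences, with total variance $O(k\sigma^2)=o(\Lambda^2)$. Therefore
$$m(u_k-u_1)=2t(k-1)\mp\Lambda+o_p(\Lambda)=m(k-1)\pm\varepsilon\Lambda+o_p(\Lambda).$$

In the first case, whp $u_k\ge k-\frac12+\gamma$. Each of the ranges $[0,\frac12-\gamma]$ and $[k-\frac12+\gamma,k]$ whp contains at most $m/2\le t$ voters. The gains of the bounded intervals are at most $t$ by construction, and this remains true when we delete the voters outside $[0,1]$.

In the second case, whp $u_k\le k-\frac12-\gamma$, so all chosen voters lie in $[0,1]$. Each of the ranges $[0,\frac12+\gamma)$ and $(k-\frac12-\gamma,k]$ whp contains at least $m/2\ge t$ voters. The other gains are at least $t$ by construction. ∎

### 2.5 The value and the number of extra points

**Theorem 8.** *Let $V$ consist of $n$ independent voters with a fixed positive $C^1$ density on $[0,1]$, and let $k\to\infty$ with $k=o(n)$. Then, simultaneously for all $1\le\ell\le2k$,*
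$$n-\Gamma_{k,\ell}(V)=\frac{\ell}{2k}(n-k)+(1+o_p(1))\,\frac{\min(\ell,2k-\ell)}{2k}\,\Lambda(n,k).$$

*Proof.* The lower bound follows from Lemmas 2 and 5.

For the upper bound, fix $\varepsilon>0$ and let $n^\pm:=n\pm\sqrt n\,k^{1/4}$. Then $n^\pm-n=o(\Lambda)$ and $\Lambda(n^\pm,k)=(1+o(1))\Lambda$. Let $\Pi^\pm$ be Poisson processes on $[0,1]$ with intensities $n^\pm f$. By taking initial segments of one sequence of samples, we can couple them with $V$ so that $\Pi^-\subseteq V\subseteq\Pi^+$ whp.

For $\ell\le k$, use the first strategy of Lemma 7 for $\Pi^+$. On $V$ its gains are at most $(n+(1+2\varepsilon)\Lambda)/(2k)$, and $\mathcal Q$ wins at most $\ell$ times this number. Since $k=o(\Lambda)$, this is the required bound.

For $\ell\ge k$, use the second strategy for $\Pi^-$. By Observation 1, player $\mathcal P$ keeps at least
$$k+\frac{2k-\ell}{2k}\big(n-(1+2\varepsilon)\Lambda\big)$$
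voters of $\Pi^-$, and hence of $V$. Subtracting this from $n$ again gives the required bound. ∎

**Corollary 9.** *Let $V$ be as in Theorem 8, let $\ell\to\infty$ with $\ell=o(n)$, and let*
$$H:=\int_0^1\mathbb E\,\Big|\sqrt{\ell^3/n}\,f(x)\,\mathbf Z+\frac{f'(x)}{4f(x)}\,\mathbf e\Big|\,dx .$$
*For every fixed $\varepsilon\in(0,1)$, whp $\lceil(1-\varepsilon)H\rceil\le\Delta_\ell(V)\le\lceil(1+\varepsilon)H\rceil$. For uniform voters, $H=\sqrt{8\ell^3/(\pi n)}$.*

*Proof.* We have $H=\ell\Lambda(n,\ell)/n$ and $0<H=o(\ell)$. Let $k=\ell+j$ with $0\le j=o(\ell)$. Then $\Lambda(n,k)\sim\Lambda(n,\ell)$ and $\ell=o(\Lambda(n,\ell))$, so Theorem 8 gives
$$\Gamma_{k,\ell}(V)-\frac n2=\frac n{2k}\big(j-(1+o_p(1))H\big).$$
This is whp positive for $j=\lceil(1+\varepsilon)H\rceil$ and whp negative for $j=\lceil(1-\varepsilon)H\rceil-1$. The bounds follow because $\Gamma_{k,\ell}(V)$ is non-decreasing in $k$. For the last statement, use $\mathbb E|\mathbf Z|=\sqrt{8/\pi}$. ∎

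## 3 The probability of winning the fair game for $d=1$

By Lemma 2, player $\mathcal P$ can only win the fair game if his intervals have average imbalance at most one. We first estimate how unlikely a small imbalance is for one interval. For uniform voters the $\alpha$-gain is a classical scan statistic [11]. We include a short derivation by folding, a device also used for the analogous statistic on a circle [2]. All constants in this section are absolute.

**Lemma 10.** *Let $D$ be the imbalance of an interval that contains $j\ge0$ independent, identically distributed voters. Then $\mathbb Ee^{-D}=O((j+1)^{-1/2})$. If the voters are uniform in the interval, then $\mathbb Ee^{-D}=O((j+1)^{-3/2})$ and $\Pr[D\le1]=\Omega((j+1)^{-3/2})$.*

*Proof.* We may assume that the interval is $(0,1)$. The number $B$ of voters in $(0,\frac12]$ is binomial, and $D\ge|2B-j|$. For $j/4\le i\le3j/4$, Stirling's formula gives $\Pr[B=i]=O((j+1)^{-1/2})$, whatever the success probability is. The other values of $B$ contribute at most $e^{-j/2}$. This proves the first bound.

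Now let the voters be uniform, and sort them by their coordinate modulo $\frac12$. Give a voter the sign $+1$ if it lies in the right half, and $-1$ otherwise. The partial sums $S_0,\dots,S_j$ of the signs form a simple symmetric random walk. As a window of length $\frac12$ slides from left to right, the number of voters in it runs through the values $(j-S_j)/2+S_i$. Hence $D=2\max_iS_i-S_j$.

Let $0\le g\le j$. By the reflection principle, for each $a\in\{0,\dots,g\}$ the event that $\max_iS_i=a$ and $S_j=2a-g$ has probability $\Pr[S_j=g]-\Pr[S_j=g+2]$. So
$$\Pr[D=g]=\frac{2(g+1)^2}{j+g+2}\,\Pr[S_j=g].$$
The largest value of $\Pr[S_j=g]$ is $\Theta((j+1)^{-1/2})$, and it is attained at some $g\in\{0,1\}$. Both remaining bounds follow. ∎

**Theorem 11.** *There are constants $c,C>0$ such that the following holds for all $1\le k\le n$. Let $V$ consist of $n$ independent voters from a distribution on $\mathbb R$ without atoms. Then $\mathcal P$ wins $\langle V,k,k\rangle$ with probability at most $(Ck/n)^{(k-1)/2}$. If the distribution is uniform on an interval, then*
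$$(ck/n)^{3(k-1)/2}\le\Pr\big[\Gamma_{k,k}(V)\ge n/2\big]\le(Ck/n)^{3(k-1)/2}.$$

*Proof.* For $k=1$ the median wins, so assume $k\ge2$. Let $v_1<\dots<v_n$ be the voters and let $m:=n/k$. We use a standard property of order statistics: given some of the $v_i$, the voters in the gaps between them form independent samples from the distribution restricted to these gaps.

*Upper bounds.* Let $\kappa:=3/2$ in the uniform case and $\kappa:=1/2$ otherwise. Suppose that $P$ wins. Then $\operatorname{cost}(P)\le k$, and a value $\tau$ attaining (2) satisfies $|2\tau-m|\le2$.

Let $r_i$ be the number of voters in $(-\infty,p_i]$, and put $y_i:=r_{i+1}-r_i-\lfloor m\rfloor$ for $1\le i<k$. Since $r_{i+1}-r_i\in\{m_i,m_i+1\}$, we obtain
$$|r_1-m/2|\le k+2\qquad\text{and}\qquad\sum_i|y_i|\le5k. \tag{7}$$
Only $2^{O(k)}$ integer sequences $(r_1,\dots,r_k)$ satisfy (7).

Put $j_i:=\max(r_{i+1}-r_i-2,\,0)$. If $j_i>0$, let $D_i'$ be the imbalance of the interval $(v_{r_i+1},v_{r_{i+1}})$, which contains $j_i$ voters. Otherwise let $D_i':=0$. This interval is contained in $(p_i,p_{i+1})$, and $m_i\le j_i+2$. By the monotonicity of the $\alpha$-gain we get $D_i'\le D_i+2$, and so $\sum_iD_i'\le3k$.

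The last inequality depends on $P$ only through the sequence $(r_i)$. For a fixed sequence, condition on the endpoints of the smaller intervals. By Markov's inequality and Lemma 10,
$$\Pr\Big[\sum_iD_i'\le3k\Big]\le e^{3k}\prod_{i=1}^{k-1}O\big((j_i+1)^{-\kappa}\big).$$
We have $m\le j_i+3+|y_i|\le3\cdot2^{|y_i|}(j_i+1)$. So by (7) the right-hand side is at most $2^{O(k)}m^{-\kappa(k-1)}$. A union bound over the sequences, together with $k\le2(k-1)$, gives both upper bounds.

*Lower bound.* Write $n-k=g_1+\dots+g_{2k}$, where each $g_i$ is $\tau$ or $\tau+1$ for an integer $\tau\ge0$. Let $P$ consist of $k$ voters, chosen by rank so that the unbounded intervals contain $g_1$ and $g_{2k}$ voters and $m_i=g_{2i}+g_{2i+1}$ for $1\le i<k$.

If all bounded intervals have imbalance at most one, then the gains of $P$ are the numbers $g_i$. Evaluating (2) at $\tau+\frac12$ shows that $\operatorname{cost}(P)\le k=s$, so $P$ wins. Since $m_i+1\le3m$, Lemma 10 shows that this happens with probability at least $(c/m)^{3(k-1)/2}$. ∎

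*Remark.* On uniform voters, $\mathcal P$ wins the fair game whp for all $k\ge0.49n$. Start by occupying every second voter. For each $j$, replace $v_{6j+2}$ and $v_{6j+4}$ by $v_{6j+3}$ if both $(v_{6j},v_{6j+3})$ and $(v_{6j+3},v_{6j+6})$ have imbalance zero. These events are independent and have probability $1/16$. Whp the result has $(47/96+o(1))n<0.49n$ points. All its gains are at most one, and this remains so when further voters are occupied. Hence for $0.49n\le k\le n/2$, player $\mathcal Q$ wins at most $k\le n/2$ voters.

## 4 The fair game for $d\ge2$

We now show that the saving in the preceding remark is impossible in higher dimensions. We say that $V$ is in *general position* if no three voters are collinear and, when $d\ge3$, no four voters are coplanar.

Given a strategy $P=\{p_1,\dots,p_k\}$, assign each voter to a nearest point of $P$, breaking ties arbitrarily. The voters assigned to $p_i$ form its *cell* $V_i$, and we put $n_i:=|V_i|$. In the plane we call $V_i$ *balanced* if every line through $p_i$ and a voter of $V_i\setminus\{p_i\}$ contains exactly two voters of $V_i$ and has $n_i/2-1$ voters of $V_i$ on each side.

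**Lemma 12.** *Let $V\subset\mathbb R^d$, with $d\ge2$, be in general position, and suppose that $P$ wins the fair game with $k<n/2$. Then $d=2$, all cells are balanced, and there is an integer $\tau\ge1$ such that $n_i\in\{2\tau,2\tau+2\}$ for all $i$.*

*Proof.* We define gains as on the line. Let $a_i$ be the largest number of voters of $V_i$ in an open halfspace with $p_i$ on its boundary. After a small rotation, the boundary contains no voter other than $p_i$. Let $b_i:=|V_i\setminus\{p_i\}|-a_i\le a_i$. With one point very close to $p_i$, player $\mathcal Q$ wins $a_i$ voters of $V_i$. With two points on opposite sides of $p_i$ she wins $a_i+b_i$.

She can therefore win the sum of the $k$ largest gains. If $\tau$ is the $k$-th largest gain, this sum equals
$$\sum_{i=1}^k\big(\max(a_i,\tau)+\max(b_i-\tau,0)\big). \tag{8}$$
If $\tau=0$, it is at least $n-k>n/2$. So $\tau\ge1$.

Suppose that $n_i\ge2$, and take a voter $v\in V_i\setminus\{p_i\}$. The line $p_iv$ contains at most two voters. Choose a hyperplane that contains this line and no further voters. Tilting it about $p_i$ moves $v$ to whichever side we wish. Hence $a_i\ge(n_i-2)/2+1=n_i/2$. In the plane, equality forces $V_i$ to be balanced.

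If $d\ge3$ and $n_i\ge3$, we can instead take $v,v'\in V_i$ that span a plane with $p_i$. This plane contains at most three voters. We tilt a hyperplane through it, containing no further voters, so that both $v$ and $v'$ move to the fuller side. Hence $a_i\ge(n_i-3)/2+2>n_i/2$.

Thus the $i$-th term of (8) is at least $n_i/2$, with strict inequality if $n_i\le1$. As $P$ wins, every term equals $n_i/2$. This means that $n_i\ge2$ and
$$n_i/2=a_i\ge\tau\ge b_i\ge n_i/2-1\quad\text{for all }i.$$
For $d=2$ this gives the lemma. For $d\ge3$ it forces $n_i=2$ for all $i$, which contradicts $k<n/2$. ∎

In the plane, balanced cells exist even in general position. We exclude large cells by counting, and small cells by a local obstruction.

**Lemma 13.** *Let $V$ consist of $n$ independent voters with a density in $\mathbb R^2$. The probability that $\mathcal P$ wins the fair game for some $k\le n/100$ is $e^{-\Omega(n)}$.*

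*Proof.* Almost surely $V$ is in general position, and no three lines spanned by disjoint pairs of voters are concurrent. If $P$ wins, then by Lemma 12 every cell is balanced and has at least 98 voters. A point $p_i\notin V$ would lie on three such lines. Hence $P\subseteq V$.

Fix which $k$ of the $n$ samples form $P$, and condition on their locations. The other $n':=n-k$ voters are still independent. Let $\mu_i$ be the probability mass of the Voronoi region of $p_i$. By rotating a line about $p_i$, we can cut $\lfloor n'\mu_i\rfloor$ disjoint pieces of mass $1/n'$ from this region, each of which is its intersection with a double wedge. In total there are at least $n'-k\ge0.98n$ pieces.

Call a piece *lopsided* if it contains exactly two of the $n'$ voters, and both lie in the same half of the double wedge. Suppose that $v$ and $v'$ are such voters. The numbers of voters of $V_i$ strictly to the left of the directed lines $p_iv$ and $p_iv'$ then differ by one, so $V_i$ is not balanced. Thus $P$ can only win if no piece is lopsided.

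If the number of voters were Poisson with mean $n'$, the pieces would be lopsided independently, each with probability at least $\frac1{2e}\cdot\frac12$. That Poisson variable equals $n'$ with probability at least $1/(e\sqrt n)$. So $P$ wins with probability at most $e\sqrt n\,(1-\frac1{4e})^{0.98n}\le e\sqrt n\,e^{-0.09n}$.

The number of choices for $P$ is $\sum_{k\le n/100}\binom nk\le(100e)^{n/100}\le e^{0.06n}$, and the lemma follows. ∎

Let $M:=5201$. Let $c_0$ be the origin, and let $c_1,\dots,c_4$ be the points $(\pm1,0)$ and $(0,\pm1)$. The square $[-2,2]^2$ is a *trap* if it contains exactly $M$ voters within distance $0.01$ of each $c_j$, and no other voters. We use the same word for scaled and translated copies of this configuration.

**Lemma 14.** *If $V\subset\mathbb R^2$ is in general position and has a trap, then $\mathcal P$ loses the fair game for all $k$ with $n/100<k<n/2$.*

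*Proof.* Suppose that $P$ wins. By Lemma 12 all cells are balanced, and their sizes are even and lie between 2 and 100. In particular, $\mathcal Q$ can win half of any cell with one point.

> *Claim.* No single point $q$ wins $M$ voters against $P$.
>
> *Proof of claim.* Such a point wins voters in at least 53 cells.
>
> Suppose that two of these cells have size 2. Then $q$ wins at least half of each of them, and $k-2$ further points win half of every other cell. So $\mathcal Q$ wins at least $n/2$ voters with $k-1$ points. If she has exactly $n/2$, then there is a voter outside $P$ that she has not won, because $n-k>n/2$. She puts her last point on that voter. In either case she wins the game, a contradiction.
>
> Otherwise, at least 52 of the cells have size 4 or more. In such a cell $V_i$, let $v$ be a voter won by $q$, and take a voter $v'\in V_i$ off the line $p_iv$. One point near $p_i$ wins $v'$ and the $n_i/2-1$ voters on the side of the line $p_iv'$ that does not contain $v$. Together with $q$, it wins at least $n_i/2+1$ voters of $V_i$. Player $\mathcal Q$ uses $q$, and one point in every cell but one. Giving up that cell costs her at most 50 voters, so she wins at least $n/2+52-50$ voters, again a contradiction. ◁

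Use the coordinates of the trap. By the claim, each $c_j$ has a point of $P$ within distance $0.03$, since otherwise $q=c_j$ would win the $M$ voters around it. Let $A$ be the set of the $M$ voters around $c_0$. Every voter in $A$ is then assigned to a point $p\in P$ with $|p|\le0.05$.

Conversely, let $v$ be any voter assigned to such a point. Then
$$|v|-0.05\le\operatorname{dist}(v,P)\le|v-c_j|+0.03\quad\text{for all }j .$$
If $v\notin A$, then $|v|\ge0.99$. Some $c_j$ with $j\ge1$ makes an angle of at most $\pi/4$ with $v$, and for this $j$ we have
$$|v-c_j|^2\le|v|^2-\sqrt2\,|v|+1<(|v|-0.08)^2,$$
which is impossible. Hence $A$ is a union of cells. But all cells have even size, while $M$ is odd. ∎

**Theorem 15.** *Let $d\ge2$, and let $V$ consist of $n$ independent voters with a fixed density $f$ in $\mathbb R^d$. With probability $1-e^{-\Omega(n)}$ if $d=2$, and with probability 1 if $d\ge3$, the following holds for all $k\ge1$: player $\mathcal P$ wins $\langle V,k,k\rangle$ if and only if $k\ge n/2$. The implied constant may depend on $f$.*

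*Proof.* If $k\ge n/2$, then $\mathcal P$ wins by occupying $\lceil n/2\rceil$ voters. For $d\ge3$ the converse is Lemma 12, since $V$ is almost surely in general position. For $d=2$, by Lemmas 13 and 14 it suffices to show that a trap exists with probability $1-e^{-\Omega(n)}$.

Tile the plane by squares of side $4/\sqrt n$, and let $f_n$ be obtained by averaging $f$ over each square. Then $f_n\to f$ in $L^1$. Choose $K$ such that the set $\{1/K\le f\le K\}$ has positive area. Then $\Omega(n)$ squares satisfy $1/(2K)\le f_n\le2K$. For each fixed $\varepsilon>0$, the integral of $|f-f_n|$ exceeds $\varepsilon/n$ on only $o(n)$ squares.

Taking $\varepsilon$ small, we find $\Omega(n)$ squares that have mass $O(1/n)$ and in which each of the five disks of a trap has mass $\Omega(1/n)$. Each of these squares is a trap with probability bounded away from zero. So the expected number of traps in the tiling is $\Omega(n)$. Moving one voter changes the number of traps by at most two. By the bounded-differences inequality, the probability that there is no trap is $e^{-\Omega(n)}$. ∎

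## 5 Concluding remarks

On a line, sampling noise gives the second player an advantage that we can compute exactly to leading order. For uniform voters, Theorem 11 and the remark after it show that she wins the fair game whp when $2\le k\le cn$, for a small constant $c>0$, and loses it whp when $k\ge0.49n$. We do not know whether the winner changes only once in between.

Theorem 8 requires a density that is bounded away from zero, and it would be useful to extend it to Gaussian voters. The next term in the expansion is open as well. It should measure how much $\mathcal P$ gains by slowly varying the offset of his intervals, an effect that Lemma 5 shows to be $o(\Lambda)$. Finally, for $d\ge2$ we have determined the winner of the fair game, but not the number of extra points that $\mathcal P$ needs.
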